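\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{exm}{Example}[section]

\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Short Convergence Analysis of an Inertial Projection Method for Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Shehu, Iyiola, Li and Dong on the weak convergence of an inertial projection method for monotone, uniformly continuous variational inequalities over a closed affine subset of a Hilbert space. The usual treatment of the inertial term has three stages. We replace them by one inequality for a nonnegative energy that contains no parameters. The inertial factors may vary arbitrarily in $[0,\alpha]$ with $\alpha<1/3$, and need not be nondecreasing. The same inequality gives the $O(1/n)$ rate with a smaller constant.
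\end{abstract}

\section{Introduction}\label{Sec:Intro}

Throughout, $H$ is a real Hilbert space. The following classes of mappings will be needed.

\begin{dfn}
Let $X\subseteq H$. We say that $F:X\to H$ is
\begin{itemize}
\item[{\rm(a)}] {\em monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ whenever $x,y\in X$;
\item[{\rm(b)}] {\em pseudo-monotone} if $\ip{F(y)}{y-x}\ge0$ whenever $x,y\in X$ satisfy $\ip{F(x)}{y-x}\ge0$.
\end{itemize}
\end{dfn}

\noindent
Given a nonempty closed convex set $C\subseteq H$ and $F:C\to H$, the variational inequality VI$(F,C)$ asks for a point $x\in C$ with
\begin{equation}\label{vi}
\ip{F(x)}{y-x}\ge0\quad\forall y\in C.
\end{equation}
We write $\SOL$ for the set of such points.

\medskip\noindent
The extragradient method of Korpelevich \cite{Korpelevich} and its subgradient variant \cite{Censor} choose their step-size from a Lipschitz constant of $F$. The methods of Iusem and Svaiter \cite{IusemSvaiter} and of Solodov and Svaiter \cite{Solodov} need no such constant: a line search produces a hyperplane separating the current point from $\SOL$, and a projection follows. Shehu, Iyiola, Li and Dong \cite{SILD} apply a step of this kind at the inertial point
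$$
w_n=x_n+\alpha_n(x_n-x_{n-1})
$$
of Alvarez and Attouch \cite{AlvarezAttouch}. Their main result \cite[Thm.~4.4]{SILD} is weak convergence to a solution when $C$ is affine and $F$ is monotone and uniformly continuous on bounded sets.

\medskip\noindent
The simplest earlier proof known to us is that of Shehu and Iyiola \cite{SI}, who remove the auxiliary parameters of \cite{SILD} and assume $0\le\alpha_n\le\alpha_{n+1}\le\alpha<1/3$. Both proofs follow the scheme of \cite{AlvarezAttouch}, which has three stages. First, for $p\in\SOL$, the monotonicity of $\{\alpha_n\}$ is used to show that a quantity such as
\begin{equation}\label{old}
\|x_n-p\|^2-\alpha_n\|x_{n-1}-p\|^2+2\alpha_n\|x_n-x_{n-1}\|^2
\end{equation}
is nonincreasing. Second, as \eqref{old} has no evident sign, another recursion is needed to bound it from below, after which $\sum\|x_n-x_{n-1}\|^2<\infty$ follows. Third, a lemma on second-order difference inequalities shows that $\|x_n-p\|$ converges. Versions of this scheme for related methods appear in \cite{Alves,Chen,Maulen}.

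\medskip\noindent
In this paper we use instead the energy
\begin{equation}\label{new}
\|x_n-p\|^2+\big[\ip{x_n-x_{n-1}}{x_n-p}\big]_++\tfrac12\|x_n-x_{n-1}\|^2,
\end{equation}
where $[t]_+:=\max\{t,0\}$. It is nonnegative, so the second stage disappears. Each step lowers it by at least $1-3\alpha$ times the sum of its last two terms, so these terms tend to zero and the third stage disappears too. It does not contain $\alpha_n$, so $\{\alpha_n\}$ need not be monotone. We also treat the line search by a direct estimate, where \cite{SI,SILD} pass to subsequences of the step-sizes and argue by contradiction.

\medskip\noindent
We are not aware of an earlier use of \eqref{new}. The other ideas are classical. The bound $1/3$ and the use of positive parts go back to \cite{AlvarezAttouch}, where the latter are applied to the increments of $\|x_n-p\|^2$ in the third stage. Examining the last rejected trial point is the standard way to analyse a line search \cite{IusemSvaiter,Solodov}. The passage to the limit uses the arguments of Minty \cite{Minty} and Opial \cite{Opial}, both of which we write out.

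\medskip\noindent
Section~\ref{Sec:Prelims} collects elementary facts. Section~\ref{Sec:Method} states the method and checks that our setting contains that of \cite{SILD}. Weak convergence is proved in Section~\ref{Sec:Convergence} and the rate in Section~\ref{Sec:Rate}, and Section~\ref{Sec:Final} comments on the scope of the argument. The Appendix shows that feasibility of the iterates, which is tacit in \cite{SILD}, cannot be dropped.

\section{Preliminaries}\label{Sec:Prelims}

We take three textbook facts for granted, see \cite{BC}. Bounded sequences in $H$ have weakly convergent subsequences. Closed convex sets are weakly closed. The metric projection $P_Kx$ of $x$ onto a nonempty closed convex set $K$ is the unique point of $K$ with
\begin{equation}\label{proj}
\ip{P_Kx-x}{P_Kx-y}\le0\quad\forall y\in K.
\end{equation}
The next lemma is also well known.

\begin{lem}\label{Lem:bounded}
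If $C\subseteq H$ is nonempty and convex and $G:C\to H$ is uniformly continuous on bounded sets, then $G$ is bounded on bounded sets.
\end{lem}

\begin{proof}
Let $a\in C$, $R>0$ and $B:=\{x\in C:\|x-a\|\le R\}$. Choose an integer $N\ge1$ such that $\|G(x)-G(y)\|\le1$ for $x,y\in B$ with $\|x-y\|\le R/N$. Cutting the segment from $a$ to $x\in B$ into $N$ equal parts gives $\|G(x)\|\le\|G(a)\|+N$.
\end{proof}

\section{Inertial Projection-type Method}\label{Sec:Method}

Our standing hypotheses are as follows.

\begin{asm}\label{Ass:VI}
The data of problem \eqref{vi} satisfy:
\begin{itemize}
\item[(a)] $C\subseteq H$ is nonempty, closed and affine;
\item[(b)] $F:C\to H$ is monotone, and uniformly continuous on bounded sets;
\item[(c)] $\SOL\neq\emptyset$.
\end{itemize}
\end{asm}

\begin{asm}\label{Ass:Par}
There is a constant $\alpha<1/3$ with $0\le\alpha_n\le\alpha$ for all $n$.
\end{asm}

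\noindent
Let $V:=C-C$ be the closed subspace parallel to $C$. For $x\in C$, the residual is
$$
r(x):=x-P_C(x-F(x))=P_VF(x)\in V.
$$
In particular,
\begin{equation}\label{res}
\ip{F(x)}{v}=\ip{r(x)}{v}\quad\forall x\in C,\ v\in V.
\end{equation}
Thus $r$ is monotone and uniformly continuous on bounded subsets of $C$, and $\SOL=\{x\in C:r(x)=0\}$.

\begin{algorithm}[H]
\caption{Inertial projection-type method of \cite{SILD}}\label{Alg}
\begin{algorithmic}[1]
\State Fix $\sigma,\gamma\in(0,1)$ and $x_0=x_1\in C$. Put $n:=1$.
\State Form $w_n:=x_n+\alpha_n(x_n-x_{n-1})$. If $r(w_n)=0$, stop.
\State Let $\eta_n$ be the first of the numbers $1,\gamma,\gamma^2,\dots$ for which the point $y_n:=w_n-\eta_nr(w_n)$ satisfies
\begin{equation}\label{search}
\ip{F(y_n)}{r(w_n)}\ge\frac\sigma2\|r(w_n)\|^2.
\end{equation}
\State Put $x_{n+1}:=P_{C_n}(w_n)$, where $C_n:=\{x\in C:\ip{F(y_n)}{x-y_n}\le0\}$.
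\State Increase $n$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{Rem:compare}
This setting contains that of \cite[Thm.~4.4]{SILD}.

\smallskip\noindent
(a) In \cite[Assumption 3.2]{SILD}, $\{\alpha_n\}$ is positive, nondecreasing and bounded by $\alpha$, and there are $\beta,\delta>0$ satisfying the first inequality below. With $s:=\alpha+\delta\sigma$,
\begin{equation}\label{beta}
\beta<\frac{\delta\sigma}{\alpha+\delta\sigma}-\alpha(1+\alpha)-\alpha\sigma\delta
=1-\alpha-\alpha\Big(s+\frac1s\Big)\le1-3\alpha.
\end{equation}
Hence Assumption~\ref{Ass:Par} holds.

\smallskip\noindent
(b) As printed in \cite{SILD}, the method starts in $H$ and projects onto the half-space $H_n:=\{x\in H:\ip{F(y_n)}{x-y_n}\le0\}$. Since $F$ is given only on $C$, that iteration is defined only if every $w_n$ lies in $C$. Then $x_0=x_1=w_1\in C$, and $x_n=(w_n+\alpha_nx_{n-1})/(1+\alpha_n)\in C$ by induction. So $x_{n+1}=P_{H_n}(w_n)$ lies in $C\cap H_n=C_n$ and equals $P_{C_n}(w_n)$. Every sequence generated by the printed method is therefore generated by Algorithm~\ref{Alg}. If one instead extends $F$ to $H$ and lets the iterates leave $C$, convergence to a solution can fail; see the Appendix.\hfill$\Diamond$
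\end{rem}

\begin{lem}\label{Lem:defined}
Algorithm~\ref{Alg} is well defined, the points $x_n,w_n,y_n$ lie in $C$, and $\SOL\subseteq C_n$.
\end{lem}

\begin{proof}
Suppose $x_{n-1},x_n\in C$. As $C$ is affine, it contains $w_n$ and all points $w_n-tr(w_n)$. By \eqref{res} and continuity, $\ip{F(w_n-tr(w_n))}{r(w_n)}\to\|r(w_n)\|^2$ as $t\to0$, so Step 3 terminates when $r(w_n)\ne0$. For $p\in\SOL$, monotonicity gives $\ip{F(y_n)}{y_n-p}\ge\ip{F(p)}{y_n-p}\ge0$, that is, $p\in C_n$. The closed convex set $C_n$ is thus nonempty, and $x_{n+1}\in C$ is defined.
\end{proof}

\noindent
If the algorithm stops, then $w_n\in\SOL$. From now on we consider an infinite sequence $\{x_n\}$ generated by it.

\section{Convergence Analysis}\label{Sec:Convergence}

The first lemma contains the whole analysis of the inertial term.

\begin{lem}\label{Lem:energy}
Under Assumptions~\ref{Ass:VI} and \ref{Ass:Par}, $\|x_n-p\|$ converges for every $p\in\SOL$, and $\|x_n-x_{n-1}\|\to0$.
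\end{lem}

\begin{proof}
Fix $p\in\SOL$. Put $d_n:=x_n-x_{n-1}$, $u_n:=\ip{d_n}{x_n-p}$ and
\begin{align*}
E_n&:=\|x_n-p\|^2+[u_n]_++\tfrac12\|d_n\|^2,\\
q_n&:=[u_n]_++\tfrac12\|d_n\|^2+\tfrac12\|d_{n+1}\|^2.
\end{align*}
Since $p\in C_n$, the projection inequality \eqref{proj} gives
\begin{equation}\label{angle}
\ip{x_{n+1}-w_n}{x_{n+1}-p}\le0.
\end{equation}
As $x_{n+1}-w_n=d_{n+1}-\alpha_nd_n$, this reads $u_{n+1}\le\alpha_n\big(u_n+\ip{d_n}{d_{n+1}}\big)$. The expression in parentheses is at most $q_n$, and $q_n\ge0$, so
\begin{equation}\label{uq}
[u_{n+1}]_+\le\alpha q_n.
\end{equation}
Using $\|x_{n+1}-p\|^2-\|x_n-p\|^2=2u_{n+1}-\|d_{n+1}\|^2$, we obtain
\begin{equation}\label{descent}
E_{n+1}-E_n=2u_{n+1}+[u_{n+1}]_+-q_n\le-(1-3\alpha)q_n.
\end{equation}
Hence the nonnegative sequence $\{E_n\}$ converges, and $q_n\to0$. Therefore $\|d_n\|\to0$, $[u_n]_+\to0$ and $\|x_n-p\|^2\to\lim E_n$.
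\end{proof}

\noindent
We turn to the line search.

\begin{lem}\label{Lem:residual}
Under Assumptions~\ref{Ass:VI} and \ref{Ass:Par}, $\|r(w_n)\|\to0$.
\end{lem}

\begin{proof}
Write $r_n:=r(w_n)$. By Lemma~\ref{Lem:energy}, $\{w_n\}$ is bounded and $\|w_n-x_{n+1}\|\to0$. By Lemma~\ref{Lem:bounded}, $\{r_n\}$ is bounded, hence so are $\{y_n\}$ and $\{F(y_n)\}$. From $\eta_n\le1$, \eqref{search} and $x_{n+1}\in C_n$ we get
$$
\frac\sigma2\big(\eta_n\|r_n\|\big)^2\le\ip{F(y_n)}{w_n-y_n}\le\ip{F(y_n)}{w_n-x_{n+1}}\to0.
$$
So $\eta_n\|r_n\|\to0$, and the points $\bar y_n:=w_n-\gamma^{-1}\eta_nr_n\in C$ satisfy $\|\bar y_n-w_n\|\to0$. If $\eta_n<1$, then $\bar y_n$ was rejected in Step 3. By \eqref{res} this gives $\ip{r(\bar y_n)}{r_n}<\frac12\|r_n\|^2$, whence
$$
\tfrac12\|r_n\|^2<\ip{r_n-r(\bar y_n)}{r_n}\le\|r_n-r(\bar y_n)\|\,\|r_n\|.
$$
Whether $\eta_n=1$ or $\eta_n<1$, it follows that
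$$
\|r_n\|\le\eta_n\|r_n\|+2\|r(w_n)-r(\bar y_n)\|.
$$
The right-hand side tends to zero, as $r$ is uniformly continuous on bounded sets.
\end{proof}

\noindent
The main theorem follows from these two lemmas.

\begin{thm}\label{Thm:main}
Under Assumptions~\ref{Ass:VI} and \ref{Ass:Par}, the iterates $x_n$ of Algorithm~\ref{Alg} converge weakly to a solution of {\rm VI}$(F,C)$.
\end{thm}

\begin{proof}
By Lemma~\ref{Lem:energy}, $\{x_n\}$ is bounded and $\|w_n-x_n\|\to0$. Let $p$ be a weak cluster point, say $x_{n_k}\rightharpoonup p$. Then $p\in C$ and $w_{n_k}\rightharpoonup p$. For $x\in C$, the monotonicity of $r$ and Lemma~\ref{Lem:residual} give
$$
\ip{r(x)}{x-p}=\lim_{k\to\infty}\ip{r(x)-r(w_{n_k})}{x-w_{n_k}}\ge0.
$$
Take $x=p-tr(p)$ with $t>0$, divide by $t$ and let $t\to0$. This yields $-\|r(p)\|^2\ge0$, so $p\in\SOL$.

Now let $p,p'$ be two weak cluster points. Both lie in $\SOL$, so by Lemma~\ref{Lem:energy}
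$$
2\ip{x_n}{p-p'}=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2
$$
converges. Computing its limit along the two subsequences gives $\ip{p}{p-p'}=\ip{p'}{p-p'}$, that is, $p=p'$. A bounded sequence with only one weak cluster point converges weakly to it.
\end{proof}

\begin{rem}
(a) The inequality
$$
u_{n+1}\le\alpha_n\big(u_n+\tfrac12\|d_n\|^2+\tfrac12\|d_{n+1}\|^2\big)
$$
behind \eqref{uq} is the classical one-step estimate in other variables; compare \cite[(2.15)]{Chen} and \cite[(15)]{SI}. The simplification comes from taking its positive part at once and putting $[u_n]_+$ into the energy.

\smallskip\noindent
(b) The proof also covers the extension in \cite[Remark 4.5(c) and Appendix]{SILD}, where monotonicity is replaced by pseudo-monotonicity and sequential weak-to-weak continuity. Monotonicity was used twice. In Lemma~\ref{Lem:defined}, pseudo-monotonicity gives $p\in C_n$ by definition. In Theorem~\ref{Thm:main}, weak continuity gives $r(w_{n_k})=P_VF(w_{n_k})\rightharpoonup r(p)$, so $r(p)=0$ by Lemma~\ref{Lem:residual}.\hfill$\Diamond$
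\end{rem}

\section{Rate of Convergence}\label{Sec:Rate}

Summing \eqref{descent} also gives the nonasymptotic estimate of \cite[Thm.~5.1]{SILD}. An earlier estimate of this form, for the inertial proximal point method, is in \cite{Chen}.

\begin{thm}\label{Thm:rate}
Under Assumptions~\ref{Ass:VI} and \ref{Ass:Par}, for all $p\in\SOL$ and $n\ge1$,
$$
n\min_{1\le i\le n}\|x_{i+1}-w_i\|^2\le\sum_{i=1}^\infty\|x_{i+1}-w_i\|^2\le\frac{(1-\alpha)^3}{1-3\alpha}\,\|x_0-p\|^2.
$$
\end{thm}

\begin{proof}
Only the second inequality needs proof. In the notation of Lemma~\ref{Lem:energy}, let $U:=\sum_{i\ge1}[u_i]_+$ and $Q:=\sum_{i\ge1}q_i$. Since $d_1=0$, we have $u_1=0$ and $E_1=\|x_0-p\|^2$. Then \eqref{descent}, \eqref{uq} and the definition of $q_i$ give, in turn,
$$
Q\le\frac{E_1}{1-3\alpha},\qquad U\le\alpha Q,\qquad\sum_{i\ge1}\|d_i\|^2=Q-U.
$$
By \eqref{angle},
\begin{align*}
\|x_{i+1}-w_i\|^2&\le\|w_i-p\|^2-\|x_{i+1}-p\|^2\\
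&\le\|x_i-p\|^2-\|x_{i+1}-p\|^2+2\alpha[u_i]_++\alpha^2\|d_i\|^2.
\end{align*}
The sum over $i$ is therefore at most
\[
E_1+2\alpha U+\alpha^2(Q-U)\le E_1+\alpha^2(3-\alpha)Q\le\frac{(1-\alpha)^3}{1-3\alpha}E_1.\qedhere
\]
\end{proof}

\begin{rem}
The constant stated in \cite[Thm.~5.1]{SILD} is at least $1+2\alpha(1-\alpha)/\beta$. Ours equals $1+\alpha^2(3-\alpha)/(1-3\alpha)$. It is smaller, because $\beta<1-3\alpha$ by \eqref{beta} and $\alpha(3-\alpha)<1<2(1-\alpha)$.\hfill$\Diamond$
\end{rem}

\section{Final Remarks}\label{Sec:Final}

The proof of Lemma~\ref{Lem:energy} uses nothing about the step from $w_n$ to $x_{n+1}$ except \eqref{angle}, and it does not use $x_0=x_1$. It therefore applies unchanged to other inertial schemes. One example is the proximal method $x_{n+1}=(I+\lambda_nA)^{-1}w_n$ of \cite{AlvarezAttouch}, with $p$ a zero of the maximal monotone operator $A$.

In this generality the number $1/3$ cannot be increased. For $x_n=(\cos n\theta,\sin n\theta)$, $p=0$ and $\alpha_n=\alpha$, the left-hand side of \eqref{angle} equals $(1-\cos\theta)\big(1-\alpha(1+2\cos\theta)\big)$. If $\alpha>1/3$, this is negative for small $\theta>0$, although $\|x_n-x_{n-1}\|$ is a positive constant. Any extension of Theorem~\ref{Thm:main} to larger inertial factors must use more about the method than \eqref{angle}.

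\section{Appendix}

The two examples below justify the last sentence of Remark~\ref{Rem:compare}(b), and are not used in the proofs above. In both, $F$ is monotone and Lipschitz continuous on all of $H$, the residual is $r(x)=x-P_C(x-F(x))$ for $x\in H$, and Step 4 is replaced by $x_{n+1}=P_{H_n}(w_n)$. The first starts from a feasible point. In the second, every line search terminates.

\begin{exm}
Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $F(a,b)=(a,1)$ and $x_0=x_1=(1,0)$. Then $\SOL=\{0\}$ and $r(x)=x$. By \eqref{search}, each completed step has $w_n\notin H_n$, so $x_{n+1}=w_n-\lambda_nF(y_n)$ with $\lambda_n>0$. The second coordinates $b_n$ of $x_n$ satisfy
$$
b_{n+1}-b_n=\alpha_n(b_n-b_{n-1})-\lambda_n,
$$
and hence $0=b_1>b_2>\cdots$. In particular $w_n\notin C$ for $n\ge2$, and the stopping test is never met. Either some line search fails to terminate, or all $x_n$ with $n\ge2$ are at distance at least $|b_2|>0$ from $C$.
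\end{exm}

\begin{exm}
Let $H=\mathbb R$, $C=\SOL=\{0\}$, $F(x)=x-\frac23$, $\sigma=\frac23$, $\alpha_n=\frac1{10}$ and $x_0=x_1=2$. The parameter conditions of \cite{SILD} hold with $\delta=\frac3{10}$ and $\beta=\frac12$. Here $r(x)=x$. We show by induction that
$$
w_n-1\ge\tfrac12(x_n-1)>0,
$$
which is clear for $n=1$. If it holds for $n$, then \eqref{search} reads $y_n-1\ge\frac13(w_n-1)$ and is met for small $\eta_n$. Thus $F(y_n)>0$, $H_n=(-\infty,y_n]$ and $x_{n+1}=y_n$. It follows that $x_{n+1}-1\ge\frac16(x_n-1)>0$, and
$$
w_{n+1}-1=\tfrac{11}{10}(x_{n+1}-1)-\tfrac1{10}(x_n-1)\ge\tfrac12(x_{n+1}-1).
$$
The method generates an infinite sequence with $x_n>1$ for all $n$, which cannot converge to the solution $0$.
\end{exm}

\begin{thebibliography}{99}

\bibitem{AlvarezAttouch} F. Alvarez and H. Attouch; An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, {\it Set-Valued Anal.} {\bf 9} (2001), 3--11.

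\bibitem{Alves} M. Marques Alves and R. T. Marcavillaca; On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects, arXiv:1812.02138.

\bibitem{BC} H. H. Bauschke and P. L. Combettes; {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{Censor} Y. Censor, A. Gibali and S. Reich; The subgradient extragradient method for solving variational inequalities in Hilbert space, {\it J. Optim. Theory Appl.} {\bf 148} (2011), 318--335.

\bibitem{Chen} C. Chen, S. Ma and J. Yang; A general inertial proximal point method for mixed variational inequality problem, arXiv:1407.8238.

\bibitem{IusemSvaiter} A. N. Iusem and B. F. Svaiter; A variant of Korpelevich's method for variational inequalities with a new search strategy, {\it Optimization} {\bf 42} (1997), 309--321.

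\bibitem{Korpelevich} G. M. Korpelevich; The extragradient method for finding saddle points and other problems, {\it Ekonom. i Mat. Metody} {\bf 12} (1976), 747--756.

\bibitem{Maulen} J. J. Maul\'en, I. Fierro and J. Peypouquet; Inertial Krasnoselskii--Mann iterations, arXiv:2210.03791.

\bibitem{Minty} G. J. Minty; Monotone (nonlinear) operators in Hilbert space, {\it Duke Math. J.} {\bf 29} (1962), 341--346.

\bibitem{Opial} Z. Opial; Weak convergence of the sequence of successive approximations for nonexpansive mappings, {\it Bull. Amer. Math. Soc.} {\bf 73} (1967), 591--597.

\bibitem{SI} Y. Shehu and O. S. Iyiola; Weak convergence for variational inequalities with inertial-type method, arXiv:2101.08057.

\bibitem{SILD} Y. Shehu, O. S. Iyiola, X.-H. Li and Q.-L. Dong; Convergence analysis of projection method for variational inequalities, {\it Comput. Appl. Math.} {\bf 38} (2019), article 161. Statement numbers refer to arXiv:2101.09081.

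\bibitem{Solodov} M. V. Solodov and B. F. Svaiter; A new projection method for variational inequality problems, {\it SIAM J. Control Optim.} {\bf 37} (1999), 765--776.

\end{thebibliography}

\end{document}
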